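\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\T}{^{\intercal}}
\newcommand{\qdot}{\textbf{qdot}}
\DeclareMathOperator{\adot}{dot}
\DeclareMathOperator{\tr}{tr}

\title{A Factor of Two: The Iteration Cost of Approximate Dot Products\\ in Otherwise Exact Symmetric Krylov Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

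\begin{document}
\maketitle

\begin{abstract}
Error-bounded approximate dot products have been observed to leave the iteration count of Conjugate Gradient (CG) unchanged at very loose tolerances. We ask which tolerances allow some Krylov method to keep the exact iteration count on every symmetric system, and what is lost at looser ones. In our model the dot products have adversarial errors, all other operations are exact, and all Krylov vectors may be stored. Suppose that $k$ exact minimal residual iterations reduce the residual by a factor $\tau$ for every right-hand side. We prove that $2k$ iterations do the same even if the kernel returns only norms, and only up to a fixed factor $\Gamma$, provided $\tau\le c_\Gamma/\sqrt{k}$. Floating point exponents alone supply such a kernel. The number of kernel calls is quasi-polynomial in $k$, and it is polynomial at tolerances of order $\log^{-4}k$. The factor two is optimal: with tolerance $\varepsilon$ and $Q$ calls, every method can fail to halve the residual in $2k-O(\varepsilon^{-2}\log Q)$ iterations. With polynomially many calls, $\sqrt{(\log k)/k}$ is the order of the largest tolerance at which $k$ iterations match the exact residual, up to a constant factor and an arbitrarily small additive term. None of these tolerances depends on the dimension, the condition number or the target accuracy. The last two enter the number of calls logarithmically. The methods establish what is possible and are not proposed as practical solvers.
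\end{abstract}

\section{Introduction}\label{sec:intro}

A Krylov solver learns about its matrix through dot products. They are what allows the Conjugate Gradient method (CG) \cite{HS} and the minimal residual method (MINRES) \cite{PS} to take advantage of clusters, gaps and outliers in a spectrum they have never been shown. They are also a natural target for approximate computing. Diffenderfer, Osei-Kuffuor and Menon \cite{qdot} designed \qdot, a kernel that bins the terms of a dot product by exponent and then quantizes or skips each bin subject to a prescribed error tolerance. They placed it in CG, left the other operations alone, and searched for the largest tolerance that preserved the iteration count. On their test problems the values they found lie between $1$ and $10^3$. They note that the experiment is not an analysis, and it leaves a basic question open. If the dot product is the only approximate operation, and its error bound is all that we know about it, how many iterations does a given tolerance cost?

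Existing theory gives sufficient conditions for particular recurrences. Greenbaum \cite{Gre} related the perturbed Lanczos and CG recurrences to exact ones for a larger matrix whose eigenvalues cluster around the original ones; see also \cite{MMS,Chen}. Bake, Carson and Ma \cite{BCM} bound the errors of a mixed precision preconditioned CG. In these results the admissible error shrinks polynomially with the iteration count or the condition number. Inexact matrix-vector products are treated in \cite{SS,GSTT1}. The closest work to ours is that of Gratton, Simon, Titley-Peloquin and Toint \cite{GSTT2}. They interpret GMRES with inexact dot products as an exact method in a perturbed inner product, and they derive tolerances that may be relaxed as the residual falls.

Randomized Krylov methods \cite{TGB} tolerate a constant distortion of norms. However, they apply one linear embedding that is accurate on the whole Krylov space, so their errors are consistent from call to call. An error bound for individual calls gives no such consistency. In the other direction, lower bounds on the number of matrix-vector products, such as those in \cite{DEM}, concern exact computation. We know of no earlier result that determines the iteration cost of inexact dot products over all Krylov methods.

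In this paper we determine that cost for symmetric systems. We assume that matrix-vector products, linear combinations and scalar operations are exact, that all Krylov vectors may be stored, and that rough bounds on the extreme eigenvalue magnitudes are given. A kernel has tolerance $\varepsilon$ if its error on $\bu\T\bv$ is at most $\varepsilon\|\bu\|\|\bv\|$. Let $k$ be a number of exact minimal residual iterations that reduces the residual by a factor $\tau$ for every right-hand side. We prove the following.
\begin{enumerate}
\item \emph{Crude norms cost at most a factor of two.} If squared norms are available up to any fixed factor $\Gamma$, and $\tau\le c_\Gamma/\sqrt k$, then $2k$ iterations reach $\tau$. The number of kernel calls is quasi-polynomial in $k$. It is polynomial at a tolerance of order $\log^{-4}k$, which corresponds to $4\log_2\log k+O(1)$ correct bits (Theorem~\ref{thm:main}(a),(b) and Corollary~\ref{cor:two}).
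\item \emph{The factor of two cannot be lowered.} For every method that makes $Q$ calls at tolerance $\varepsilon$, there is a positive definite system on which $2k-O(\varepsilon^{-2}\log Q)$ iterations fail to halve the residual (Theorem~\ref{thm:lower}(a)).
\item \emph{The cost disappears at tolerance $\sqrt{(\log k)/k}$.} At a small multiple of this tolerance, $k$ iterations and polynomially many calls match the exact residual for the given right-hand side, up to a constant factor and an arbitrarily small additive term (Theorem~\ref{thm:main}(c)). At a large multiple, this is impossible with polynomially many calls (Theorem~\ref{thm:lower}).
\end{enumerate}
The call counts also grow logarithmically with the condition number and the inverse target accuracy, but the tolerances depend on neither. The square root in the third statement comes from symmetry: for nonsymmetric matrices a tolerance of order $(\log k)/k$ is already too loose (Theorem~\ref{thm:nonsym}). Our methods make far more kernel calls than CG does, and we do not analyze the short recurrence tested in \cite{qdot}.

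The paper is organized as follows. Section~\ref{sec:model} defines the model and the two residuals that serve as benchmarks. Section~\ref{sec:method} constructs the method, which we divide into a computation phase and a parameter selection phase after the pattern of \cite{qdot}. Section~\ref{sec:tight} proves the lower bounds.

\subsection{Notation}
Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $[m]=\{1,\dots,m\}$. The space of real polynomials in $\lambda$ of degree at most $N$ is $\PP_N$. Given an iteration count $k\ge1$, we put
\[
m=k+1,\qquad J=\lceil\log_2 m\rceil .
\]
For linear functionals $L,L'$ on $\PP_{2N}$, we write $L\preceq L'$ if $L(h^2)\le L'(h^2)$ for all $h\in\PP_N$. We call $L$ \emph{positive definite} if $L(h^2)>0$ for all nonzero $h\in\PP_N$, and then set $\|h\|_L=L(h^2)^{1/2}$. A polynomial that is nonnegative on $\R$ is a sum of two squares, so such an $L$ preserves inequalities that hold pointwise on $\R$. We will use the fact that the unit sphere of a $d$-dimensional Euclidean space has a $\delta$-net with at most $(1+2/\delta)^d$ points \cite{Ver}.

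\section{Krylov Methods with Error Bounded Dot Products}\label{sec:model}

We consider a nonsingular system $\bA\bx=\bb$ with $\|\bb\|=1$ and initial guess zero. We first specify what is known about the kernel.

\begin{definition}\label{def:kernel}
A kernel $\adot:\R^n\times\R^n\to\R$ has \textbf{tolerance} $\varepsilon$ if
\begin{equation}\label{eq:tol}
|\adot(\bu,\bv)-\bu\T\bv|\le\varepsilon\|\bu\|\|\bv\|\qquad\text{for all }\bu,\bv .
\end{equation}
It has \textbf{distortion} $\Gamma>1$ if
\[
\Gamma^{-1}\|\bv\|^2\le\adot(\bv,\bv)\le\Gamma\|\bv\|^2\qquad\text{for all }\bv .
\]
\end{definition}

Tolerance $\varepsilon<1$ implies distortion $1/(1-\varepsilon)$. The absolute error bound for \qdot\ in \cite{qdot} is proportional to the largest product $|u_iv_i|$, so it implies (\ref{eq:tol}) after the tolerance parameter is rescaled. Bounded distortion asks for much less. If $2^{e_i}\le|v_i|<2^{e_i+1}$ for the nonzero components of $\bv$, then $2\sum_i4^{e_i}$ is within a factor $2$ of $\|\bv\|^2$. Hence the sizes of the exponent bins already give a kernel of distortion $2$, without reading any mantissa.

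\begin{definition}\label{def:method}
A \textbf{Krylov method with $N$ iterations and $Q$ calls} computes $\bA\bb,\dots,\bA^N\bb$ and may form $h(\bA)\bb$ exactly for any $h\in\PP_N$. It learns about these vectors only through at most $Q$ adaptively chosen calls $\adot(f(\bA)\bb,g(\bA)\bb)$. It then chooses $h\in\PP_N$ with $h(0)=1$ and returns $\bx=\hat h(\bA)\bb$, where $\hat h(\lambda)=(1-h(\lambda))/\lambda$. The residual is $\bb-\bA\bx=h(\bA)\bb$. Scalar computations are exact and are not counted, and the method may be randomized.
\end{definition}

There are two natural measures of what $k$ exact iterations achieve.

\begin{definition}
The \textbf{instance residual} and, for symmetric $\bA$, the \textbf{spectral residual} are
\[
\rho_k(\bA,\bb)=\min_{p\in\PP_k,\ p(0)=1}\|p(\bA)\bb\|,\qquad
\rho_k(\bA)=\min_{p\in\PP_k,\ p(0)=1}\ \max_{\lambda\in\operatorname{spec}(\bA)}|p(\lambda)| .
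\]
\end{definition}

The instance residual is attained by exact MINRES, or by GMRES in the nonsymmetric case. For positive definite $\bA$, the exact CG residuals $\bm r_j$ satisfy $\rho_k(\bA,\bb)\le\min_{j\le k}\|\bm r_j\|\le\sqrt{k+1}\,\rho_k(\bA,\bb)$ \cite{CG}. The spectral residual is the largest instance residual over all unit vectors $\bb$ \cite{GG}. It is the quantity estimated by the classical convergence bounds for CG, including finite termination and the bounds for clusters and outliers.

\section{A Krylov Method for Approximate Dot Products}\label{sec:method}

Throughout this section $\bA$ is symmetric, and it is scaled so that its eigenvalues satisfy $\kappa^{-1}\le|\lambda|\le1$ for a given $\kappa$. The method has a \emph{mode} $\nu\in\{1,2\}$ and takes $N=\nu k$ iterations. It also has a parameter $0<\zeta\le1$, which is the additive term in its error bound.

Let $\mu$ be the spectral measure of $(\bA,\bb)$, so that $\|h(\bA)\bb\|^2=\int h^2\,d\mu$. Let $\mu_0$ be the arcsine probability measure on $[-1,1]$. On $\PP_{2N}$ define
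\begin{equation}\label{eq:Lstar}
L_0(f)=\int f\,d\mu_0,\qquad L_*(f)=\int f\,d\mu_*,\qquad \mu_*=\mu+t\mu_0,\qquad t=\zeta^2(1+\kappa)^{-2N}.
\end{equation}
The parameter selected by the method is a positive definite functional $L$ on $\PP_{2N}$, which we call the \emph{model}. It consists of $2N+1$ moments and stands in for the unknown $L_*$. The kernel lets us compare $L(h^2)$ with $L_*(h^2)$ for any one $h$. Our task is to find a short list of comparisons that controls all the polynomials that matter.

\subsection{Computation Phase}\label{sec:comp}

The computation phase works in a basis attached to the model. The next lemma combines Gauss quadrature \cite{GM} with the change of density of Lewis \cite{Lew} for the $L^4$ norm; see also \cite{CP}.

\begin{lemma}\label{lem:basis}
Let $L$ be positive definite on $\PP_{2\nu k}$. There are real nodes $\theta_1<\dots<\theta_m$ and numbers $g_i>0$ such that the polynomials
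\[
\ell_i(\lambda)=\frac{g_i\,\omega(\lambda)}{\lambda-\theta_i},\qquad
\omega(\lambda)=\prod_{j=1}^m(\lambda-\theta_j),\qquad w=\sum_{i=1}^m\ell_i^2
\]
satisfy $L(w^{\nu-1}\ell_i\ell_j)=\delta_{ij}$ for all $i,j\in[m]$.
\end{lemma}

\begin{proof}
Let $H$ be any positive definite functional on $\PP_{2k}$, and extend it linearly to $\PP_{2k+1}$. Let $\omega$ be the monic polynomial of degree $k+1$ with $H(\omega f)=0$ for all $f\in\PP_k$. Suppose that $\omega$ had fewer than $k+1$ real sign changes. By parity it would have at most $k-1$. Multiplying by the corresponding linear factors would give a nonzero, nonnegative element of $\PP_{2k}$ on which $H$ vanishes, which is impossible. Hence $\omega$ has simple real zeros $\theta_i$. For $i\ne j$, the product of $\omega/(\lambda-\theta_i)$ and $\omega/(\lambda-\theta_j)$ is $\omega$ times an element of $\PP_{k-1}$, so these two polynomials are $H$-orthogonal. Normalizing them gives an $H$-orthonormal basis of the stated form. For $\nu=1$ we take $H=L$.

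For $\nu=2$, consider bases $u_1,\dots,u_m$ of $\PP_k$ with coefficient matrix $\bm U$. Put $w=\sum_iu_i^2$ and minimize $\frac14L(w^2)-\log|\det\bm U|$. The first term is at least $\frac14\sum_iL(u_i^4)$, which is at least a positive multiple of $\|\bm U\|^4$. The minimum is therefore attained at a nonsingular $\bm U$. Differentiating along $u_i\mapsto u_i+su_j$ at $s=0$ gives $L(wu_iu_j)=\delta_{ij}$. Thus the $u_i$ are orthonormal for $H(f)=L(wf)$. We apply the first paragraph to this $H$. The sum of squares of an $H$-orthonormal basis is the same for all such bases, so $\sum_i\ell_i^2=w$.
\end{proof}

We fix one such basis for each model and write $\ell_{\bv}=\sum_iv_i\ell_i$. A vector indexed by a subset of $[m]$ is extended by zeros. Since the $\ell_i$ span $\PP_k$, we have $w(0)>0$. The computation phase returns the iterate whose residual polynomial is
\begin{equation}\label{eq:output}
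h=q^{\nu},\qquad q=\frac1{w(0)}\sum_{i=1}^m\ell_i(0)\,\ell_i .
\end{equation}
Its error is small whenever the basis remains well conditioned for the true functional.

\begin{theorem}\label{thm:comp}
Suppose that, for some $0<\alpha\le\alpha'$,
\begin{equation}\label{eq:frame}
\alpha\|\bv\|^2\le L_*(w^{\nu-1}\ell_{\bv}^2)\le\alpha'\|\bv\|^2\qquad\text{for all }\bv\in\R^m .
\end{equation}
Then the iterate $\bx$ defined by (\ref{eq:output}) satisfies
\[
\|\bb-\bA\bx\|\le
\begin{cases}
\sqrt{\alpha'/\alpha}\ \bigl(\rho_k(\bA,\bb)+\zeta\bigr), & \nu=1,\\[3pt]
(\alpha'/\alpha)\sqrt m\ \bigl(\rho_k(\bA)^2+\zeta\bigr), & \nu=2 .
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $p$ attain $\rho_k(\bA,\bb)$ if $\nu=1$, and $\rho_k(\bA)$ if $\nu=2$. Write $p(\lambda)=\prod_{j=1}^k(1-\lambda z_j)$ with $z_j\in\mathbb C$. At an eigenvalue $\lambda$ we have $|1-\lambda z_j|=|\lambda|\,|\lambda^{-1}-z_j|$ and $\lambda^{-1}\in[-\kappa,\kappa]$. Replacing each $z_j$ by the nearest point of $[-\kappa,\kappa]$ therefore does not increase $|p|$ on the spectrum. We may thus assume that $|p|\le(1+\kappa)^k$ on $[-1,1]$, which gives $tL_0(p^{2\nu})\le\zeta^2$.

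Write $p=\ell_{\bv}$. By Cauchy--Schwarz, $1=p(0)^2\le\|\bv\|^2w(0)$. The coefficient vector of $q$ has squared norm $1/w(0)\le\|\bv\|^2$, and $q(0)=1$. For $\nu=1$ it follows that
\[
\|q(\bA)\bb\|^2\le L_*(q^2)\le\alpha'\|\bv\|^2\le\frac{\alpha'}{\alpha}L_*(p^2)\le\frac{\alpha'}{\alpha}\bigl(\rho_k(\bA,\bb)^2+\zeta^2\bigr).
\]
For $\nu=2$ we use the pointwise bound $q^2\le w/w(0)$, which gives
\[
\|q(\bA)^2\bb\|^2\le L_*(q^4)\le\frac{L_*(wq^2)}{w(0)}\le\alpha'\|\bv\|^4 .
\]
Summing (\ref{eq:frame}) over the coordinate vectors yields $L_*(w^2)\le\alpha'm$. Hence
\[
\alpha^2\|\bv\|^4\le L_*(wp^2)^2\le L_*(w^2)L_*(p^4)\le\alpha'm\bigl(\rho_k(\bA)^4+\zeta^2\bigr).
\]
The last two displays give the second bound.
\end{proof}

\subsection{Parameter Selection Phase}\label{sec:param}

It remains to select a model for which (\ref{eq:frame}) holds. A \emph{test rule} assigns to each model $L$ a finite set $\mathcal T(L)\subset\PP_N$. The tests depend on the model, so we need a model that passes its own tests. Algorithm~\ref{alg:select} finds one by the center of gravity method \cite{Lev,New}.

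\begin{algorithm}[t]
\caption{Parameter Selection Phase}\label{alg:select}
\begin{algorithmic}[1]
\STATE \textit{Inputs}: Vectors $\bb,\bA\bb,\dots,\bA^N\bb$, a kernel of distortion $\Gamma$, a test rule $\mathcal T$, and $t$ from (\ref{eq:Lstar}).
\STATE \textit{Output}: A model $L$.
\STATE $\mathcal K\gets\{L:0\preceq L\preceq(2N+3)L_0\}$
\LOOP
\STATE $L\gets$ centroid of $\mathcal K$
\STATE $e(h)\gets\adot(h(\bA)\bb,h(\bA)\bb)+tL_0(h^2)$ for each $h\in\mathcal T(L)$
\STATE $\mathcal K\gets\{L'\in\mathcal K:\Gamma^{-1}e(h)\le L'(h^2)\le\Gamma^2e(h)\text{ for all }h\in\mathcal T(L)\}$
\STATE \textbf{if} $L\in\mathcal K$ \textbf{then return} $L$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:select}
Let $\vartheta=\min\{1,\Gamma-1\}$. Algorithm~\ref{alg:select} stops after at most $1+3(2N+1)\ln\frac{2N+3}{\vartheta t}$ rounds. It returns a positive definite $L$ such that
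\begin{equation}\label{eq:pass}
\Gamma^{-3}L(h^2)\le L_*(h^2)\le\Gamma^2L(h^2)\qquad\text{for all }h\in\mathcal T(L).
\end{equation}
\end{theorem}

\begin{proof}
The initial set $\mathcal K_0$ is convex and has dimension $2N+1$. It is compact because squares span $\PP_{2N}$, and its interior points are positive definite. Expansion in Chebyshev polynomials shows that $h^2\le(2N+1)L_0(h^2)$ on $[-1,1]$ for $h\in\PP_N$. Hence $L_*\preceq(2N+2)L_0$, and $\mathcal K_0$ contains
\[
\mathcal C=\{L_*+F:0\preceq F\preceq\vartheta tL_0\}.
\]
This set is a translate of $\frac{\vartheta t}{2N+3}\mathcal K_0$. Every $L'\in\mathcal C$ satisfies $L_*\preceq L'\preceq\Gamma L_*$, and $e(h)$ is within a factor $\Gamma$ of $L_*(h^2)$. Therefore line~7 never removes a point of $\mathcal C$. In particular, every centroid lies in the interior of $\mathcal K_0$ and is a model.

In a round that does not stop, the new $\mathcal K$ lies in a half-space whose boundary passes through the old centroid. By Gr\"unbaum's inequality \cite{Gru}, such a half-space contains at most a fraction $1-\exp(-1)<\exp(-1/3)$ of the volume of a convex body. Comparison with the volume of $\mathcal C$ bounds the number of rounds. When the algorithm stops, $L_*(h^2)\le\Gamma e(h)\le\Gamma^2L(h^2)$ and $L_*(h^2)\ge\Gamma^{-1}e(h)\ge\Gamma^{-3}L(h^2)$.
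\end{proof}

The algorithm calls the kernel only with equal arguments, so no cancellation occurs inside the kernel. Mixed products are obtained by polarization. Suppose that the tolerance is $\varepsilon\le1/5$ and $\Gamma=1/(1-\varepsilon)$, and put $\Delta=L_*-L$. Then (\ref{eq:pass}) gives $|\Delta(h^2)|\le3\varepsilon L(h^2)$. We say that the rule \emph{tests the pair} $(f,g)$ if it contains both polynomials $f/\|f\|_L\pm g/\|g\|_L$. For such a pair, the parallelogram law gives
\begin{equation}\label{eq:pair}
|\Delta(fg)|\le3\varepsilon\|f\|_L\|g\|_L .
\end{equation}

\subsection{Choice of Tests}\label{sec:tests}

In mode $1$, testing all pairs $(\ell_i,\ell_j)$ bounds each entry of the error in the Gram matrix by $3\varepsilon$, and its norm by $3\varepsilon m$. This requires $\varepsilon=O(1/k)$. To do better we use the fact that the nodes lie on a line.

\begin{definition}\label{def:sep}
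Nonempty disjoint sets $I,I'\subset[m]$ form a \textbf{separated pair} $(I,I')$ if there are $c\in\R$ and $\delta>0$ such that, possibly after reflecting the line,
\[
\theta_i\in[c-\delta,c]\quad(i\in I),\qquad \theta_j\ge c+\delta\quad(j\in I').
\]
Its \textbf{profiles} are the unit vectors $\by\in\R^I$ and $\bz\in\R^{I'}$ that are positive multiples of $(g_i)_{i\in I}$ and $(g_j/|\theta_j-c|)_{j\in I'}$.
\end{definition}

The next lemma is a one-dimensional semi-separated pair decomposition, a tool from computational geometry \cite{Var,AH}. We include a proof because we need the sizes of the sets.

\begin{lemma}\label{lem:sspd}
There are families $\mathcal F_{a,a'}$ of separated pairs, indexed by integers $a,a'\ge0$ with $a+a'<J$, such that:
\begin{enumerate}
\item[(i)] for any two distinct indices, exactly one pair in these families has one index in $I$ and the other in $I'$;
\item[(ii)] the index sets that occur in one family are mutually disjoint;
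\item[(iii)] $|I|+|I'|\le2^{J-a-a'}$ for $(I,I')\in\mathcal F_{a,a'}$.
\end{enumerate}
There are at most $J^2$ families, and every symmetric $\bm E\in\R^{m\times m}$ satisfies
\begin{equation}\label{eq:blocks}
\|\bm E\|\le\max_i|E_{ii}|+\sum_{a,a'}\ \max_{(I,I')\in\mathcal F_{a,a'}}\|\bm E_{I,I'}\| ,
\end{equation}
where an empty family contributes zero.
\end{lemma}

\begin{proof}
Halve the ordered set $[m]$ recursively. Let $X$ be a set at depth $a$ with at least two elements. Let $X^-$ and $X^+$ be its halves, and choose $c$ strictly between their nodes. Now order $X$ by the distance $|\theta_i-c|$ and halve it recursively in this new order. Let $Y$ be a set at depth $a'$ of the second recursion with at least two elements. Denote its nearer half by $Y_{\rm in}$ and its farther half by $Y_{\rm out}$. Put the pairs
\[
(Y_{\rm in}\cap X^-,\ Y_{\rm out}\cap X^+)\qquad\text{and}\qquad(Y_{\rm in}\cap X^+,\ Y_{\rm out}\cap X^-)
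\]
in $\mathcal F_{a,a'}$, omitting a pair if one of its sets is empty. Both are separated, with $\delta=\max_{i\in Y_{\rm in}}|\theta_i-c|$.

Two distinct indices are split by exactly one $X$, and then by exactly one $Y$, which gives (i). Sets at the same depth are disjoint, which gives (ii). Finally $2\le|Y|\le2^{J-a-a'}$, which gives (iii) and $a+a'<J$. By (i), the off-diagonal part of $\bm E$ is a sum of one matrix for each family. By (ii), each of these is a direct sum of blocks with norms $\|\bm E_{I,I'}\|$. This proves (\ref{eq:blocks}).
\end{proof}

We first treat mode $1$. The proof uses the classical fact that a Hankel form becomes a Loewner matrix in a Lagrange basis \cite{Fie}. We show that each separated block of such a matrix is controlled by its action on the two profiles.

\begin{theorem}\label{thm:test1}
Let $\nu=1$, let $d\ge1$ be an integer, and let the kernel have tolerance $\varepsilon$ with
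\[
\eta:=\varepsilon\bigl(200\sqrt{m/d}+20J^2\bigr)\le\tfrac12 .
\]
There is a test rule with $O(5^dmJ^2)$ polynomials for which the selected model satisfies (\ref{eq:frame}) with $\alpha=1-\eta$ and $\alpha'=1+\eta$.
\end{theorem}

\begin{proof}
Test each pair $(\ell_i,\ell_i)$. For each separated pair $(I,I')$ of Lemma~\ref{lem:sspd}, split $I$ into $\lceil|I|/d\rceil$ groups of at most $d$ indices. For each group, take a $\frac12$-net of the unit vectors supported on it, and test $(\ell_{\bv},\ell_{\bz})$ for every $\bv$ in the net. Do the same for $I'$, with $\by$ in place of $\bz$. This gives the stated number of tests.

Put $E_{ij}=\Delta(\ell_i\ell_j)$. We must show that $\|\bm E\|\le\eta$. Fix a separated pair and let $\bm B=\bm E_{I,I'}$. By (\ref{eq:pair}) and the net property, the part of $\bm B\bz$ or $\bm B\T\by$ in any one group has norm at most $6\varepsilon$. Hence
\begin{equation}\label{eq:D}
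D^2:=\|\bm B\bz\|^2+\|\bm B\T\by\|^2\le36\varepsilon^2\Bigl(\frac{|I|+|I'|}{d}+2\Bigr).
\end{equation}

We claim that $\|\bm B\|\le2D$. Extend $\Delta$ linearly to $\PP_{2k+1}$ and put $\varphi_i=\Delta(\omega^2/(\lambda-\theta_i))$. Partial fractions give
\[
E_{ij}=g_ig_j\,\frac{\varphi_i-\varphi_j}{\theta_i-\theta_j}\qquad(i\ne j).
\]
For $i\in I$ and $j\in I'$, the sign of $\theta_i-\theta_j$ is constant, and $\chi_{ij}=|\theta_j-c|/|\theta_i-\theta_j|$ lies in $[\frac12,1]$. Thus
\[
B_{ij}=y_iz_j\chi_{ij}(\psi_i-\psi_j),
\]
where $\psi$ is a constant multiple of $\varphi$. After adding a constant to $\psi$, we may assume that $\sum_{i\in I}y_i^2\psi_i=0$. Then
\[
\|\bm B\|_F^2\le V^2:=\sum_{i\in I,\,j\in I'}y_i^2z_j^2(\psi_i-\psi_j)^2=\sum_{i\in I}y_i^2\psi_i^2+\sum_{j\in I'}z_j^2\psi_j^2 .
\]
Since $\chi_{ij}\ge\frac12$, we also have
\[
\tfrac12V^2\le\sum_{i,j}B_{ij}\,y_iz_j(\psi_i-\psi_j)
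=\sum_{i\in I}y_i\psi_i(\bm B\bz)_i-\sum_{j\in I'}z_j\psi_j(\bm B\T\by)_j\le VD .
\]
So $V\le2D$, which proves the claim.

Combining the claim with (\ref{eq:blocks}), (\ref{eq:D}) and $2^J\le2m$ yields
\[
\|\bm E\|\le3\varepsilon+12\varepsilon\sum_{a+a'<J}\Bigl(2^{-(a+a')/2}\sqrt{2m/d}+\sqrt2\Bigr)\le\eta ,
\]
because $12\sqrt2\,(1-2^{-1/2})^{-2}<200$ and $3+12\sqrt2<20$.
\end{proof}

The factor $\sqrt m$ arises because an error can be spread thinly over a whole row of the Gram matrix. Section~\ref{sec:tight} shows that this really happens. In mode $2$ we have enough degree to multiply a polynomial by each $\ell_i$, and so to examine it on one part of the spectrum at a time. The following estimate says that separated parts overlap very little, whatever the spectrum is. We write $w_I=\sum_{i\in I}\ell_i^2$.

\begin{lemma}\label{lem:overlap}
If $\nu=2$, then $L(w_Iw_{I'})\le8$ for every separated pair $(I,I')$.
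\end{lemma}

\begin{proof}
Let $\bu$ be a unit vector, and let $\chi_i$ be positive numbers whose ratios are at most $R$. Then
\begin{equation}\label{eq:ratio}
\sum_iu_i^2\chi_i^2\le\bigl(\max_i\chi_i\bigr)\sum_iu_i^2\chi_i\le R\Bigl(\sum_iu_i^2\chi_i\Bigr)^2 .
\end{equation}
We may assume that the pair is oriented as in Definition~\ref{def:sep}.

Suppose first that $\lambda\in[c-\frac32\delta,c+\frac12\delta]$. For $j\in I'$, the number $\chi_j=(\theta_j-c)/(\theta_j-\lambda)$ lies in $[\frac25,2]$, and $\ell_j(\lambda)$ equals $z_j\chi_j$ times a factor that does not depend on $j$. By (\ref{eq:ratio}), $w_{I'}(\lambda)\le5\ell_{\bz}(\lambda)^2$.

For any other $\lambda$, the numbers $\lambda-\theta_i$ with $i\in I$ have a common sign and ratios at most $3$. Now $\ell_i(\lambda)$ equals $y_i/|\lambda-\theta_i|$ times a factor that does not depend on $i$, so $w_I(\lambda)\le3\ell_{\by}(\lambda)^2$.

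In both cases $w_Iw_{I'}\le w\,(3\ell_{\by}^2+5\ell_{\bz}^2)$ at $\lambda$. We apply $L$ to this inequality and use $L(w\ell_{\by}^2)=L(w\ell_{\bz}^2)=1$.
\end{proof}

\begin{theorem}\label{thm:test2}
Let $\nu=2$ and let the kernel have tolerance $\varepsilon\le1/(100J^4)$. If the rule tests the pairs $(\ell_l\ell_i,\ell_l\ell_j)$ for all $i,j,l\in[m]$, then the selected model satisfies (\ref{eq:frame}) with $\alpha=\frac12$ and $\alpha'=\frac32$.
\end{theorem}

\begin{proof}
Put $E_{ij}=\Delta(w\ell_i\ell_j)$ and $S_{ij}=\|\ell_i\ell_j\|_L$. By (\ref{eq:pair}),
\[
|E_{ij}|\le\sum_l|\Delta(\ell_l\ell_i\cdot\ell_l\ell_j)|\le3\varepsilon\,(\bm S^2)_{ij},
\]
and therefore $\|\bm E\|\le3\varepsilon\|\bm S\|^2$. On the diagonal, $S_{ii}^2\le L(w\ell_i^2)=1$. For a separated pair, Lemma~\ref{lem:overlap} gives $\|\bm S_{I,I'}\|_F^2=L(w_Iw_{I'})\le8$. By (\ref{eq:blocks}), $\|\bm S\|\le1+\sqrt8\,J^2\le4J^2$. Hence $\|\bm E\|\le48\varepsilon J^4<\frac12$.
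\end{proof}

When norms are known only up to a constant factor, we can no longer add up errors in this way. We show instead that the products $\ell_ip$ lie close to subspaces of polylogarithmic dimension that do not depend on $p$. These subspaces can be tested exhaustively.

\begin{theorem}\label{thm:test3}
Let $\nu=2$, let the kernel have distortion $\Gamma$, and put $G=\Gamma^3$. There is a test rule with $\exp(O_\Gamma(J^{10}))$ polynomials for which the selected model satisfies (\ref{eq:frame}) with $\alpha=1/(9G)$ and $\alpha'=9G$.
\end{theorem}

\begin{proof}
By (\ref{eq:pass}), the values $L_*(h^2)$ and $L(h^2)$ agree within a factor $G$ for every tested $h$. Put $\beta=(32GJ^2)^{-4}$. In this proof $\pi=(I,I')$ ranges over the pairs of Lemma~\ref{lem:sspd} taken in both orders.

\emph{The tests.} By Lemma~\ref{lem:overlap}, the quadratic form $\bv\mapsto L(w_I\ell_{\bv}^2)$ on $\R^{I'}$ has trace at most $8$. Let $\bm P_\pi$ be the orthogonal projector onto its eigenvectors with eigenvalue greater than $\beta$, and let $\bm R_\pi$ be the complementary projector. Then
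\begin{equation}\label{eq:remL}
\operatorname{rank}\bm P_\pi\le8/\beta,\qquad L(w_I\ell_{\bm R_\pi\bv}^2)\le\beta\|\bv\|^2 .
\end{equation}

Let $\bm\gamma_\pi(\lambda)=\bm R_\pi(\ell_j(\lambda))_{j\in I'}$, a vector of polynomials of degree at most $k$. Unless it vanishes identically, remove the common factors of its components and normalize it. The resulting curve on the unit sphere meets almost every hyperplane through the origin at most $k$ times. By Crofton's formula its length is less than $4k$ \cite{EK}. There is therefore a set $\mathcal N_\pi$ of at most $\lceil4k/\sqrt\beta\,\rceil$ unit vectors in the range of $\bm R_\pi$ with the following property: every nonzero $\bm\gamma_\pi(\lambda)$, after normalization and up to sign, is within $\sqrt\beta$ of $\mathcal N_\pi$.

For $i\in[m]$, let $\mathcal Y_i\subset\PP_{2k}$ be spanned by $\ell_i^2$ and by all $\ell_i\ell_{\bm P_\pi\bv}$, where $\pi=(I,I')$ has $i\in I$ and $\bv\in\R^{I'}$. Each family contains at most one such $\pi$, so $\dim\mathcal Y_i\le1+8J^2/\beta$. We test
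\begin{enumerate}
\item[(T1)] the products $\ell_i\ell_j$ for all $i,j$;
\item[(T2)] the products $\ell_i\ell_{\bv}$ for all $\pi=(I,I')$, $i\in I$ and $\bv\in\mathcal N_\pi$;
\item[(T3)] a $\frac1{4G}$-net of the $\|\cdot\|_L$-unit sphere of each $\mathcal Y_i$.
\end{enumerate}
The last group has at most $m(9G)^{1+8J^2/\beta}$ elements, so the total is $\exp(O_\Gamma(J^{10}))$.

\emph{The subspaces.} Write $\|h\|_*=L_*(h^2)^{1/2}$, and let $C$ be the maximum of $\|h\|_*$ on the $\|\cdot\|_L$-unit sphere of $\mathcal Y_i$. By (T3), $C\le\sqrt G+C/(4G)$, so $C\le2\sqrt G$. The minimum on the same sphere is at least $G^{-1/2}-C/(4G)$. Hence
\begin{equation}\label{eq:low}
\frac{\|h\|_L}{2\sqrt G}\le\|h\|_*\le2\sqrt G\,\|h\|_L\qquad(h\in\mathcal Y_i).
\end{equation}

\emph{The remainders.} We need an analogue of (\ref{eq:remL}) for $L_*$. Let $\bm F=\int w_I\bm\gamma_\pi\bm\gamma_\pi\T\,d\mu_*$, so that $\bv\T\bm F\bv=L_*(w_I\ell_{\bm R_\pi\bv}^2)$. By (T1), $\tr\bm F\le L_*(w_Iw_{I'})\le8G$. By (T2) and (\ref{eq:remL}), $\bv\T\bm F\bv\le G\beta$ for $\bv\in\mathcal N_\pi$. The triangle inequality for the seminorm defined by $\bm F$ then gives, for every $\lambda$,
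\[
\bm\gamma_\pi\T\bm F\bm\gamma_\pi\le\bigl(\sqrt{G\beta}+\sqrt{8G\beta}\,\bigr)^2\|\bm\gamma_\pi\|^2\le15G\beta\|\bm\gamma_\pi\|^2 .
\]
Integrating against $w_I\,d\mu_*$ yields $\tr\bm F^2\le15G\beta\tr\bm F\le120G^2\beta$. Since $\|\bm F\|^2\le\tr\bm F^2$,
\begin{equation}\label{eq:remstar}
L_*(w_I\ell_{\bm R_\pi\bv}^2)\le11G\sqrt\beta\,\|\bv\|^2 .
\end{equation}

\emph{Conclusion.} For an $m$-tuple $X$ of polynomials put $\|X\|_L^2=\sum_i\|X_i\|_L^2$, and define $\|X\|_*$ in the same way. Let $\bv\in\R^m$ be a unit vector and let $X_i=\ell_i\ell_{\bv}$. Then $\|X\|_L=1$ and $\|X\|_*^2=L_*(w\ell_{\bv}^2)$. For fixed $i$, the sets $I'$ of the pairs $\pi=(I,I')$ with $i\in I$ partition $[m]\setminus\{i\}$. Thus $X=Y+Z$, where $Y_i\in\mathcal Y_i$ and
\[
Z_i=\sum_{\pi=(I,I'):\ i\in I}\ell_i\,\ell_{\bm R_\pi\bv_{I'}} .
\]
Within one family the sets $I$ are disjoint, and so are the sets $I'$. By (\ref{eq:remL}) and (\ref{eq:remstar}), the contribution of that family to $Z$ has squared norm at most $\beta$ for $L$, and at most $11G\sqrt\beta$ for $L_*$. Summing over the families gives
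\[
\|Z\|_L\le J^2\sqrt\beta\le10^{-3},\qquad\|Z\|_*\le J^2\sqrt{11G}\,\beta^{1/4}\le\frac1{9\sqrt G}.
\]
In particular $0.999\le\|Y\|_L\le1.001$. Applying (\ref{eq:low}) to each $Y_i$, we obtain
\[
\frac1{3\sqrt G}\le\frac{0.999}{2\sqrt G}-\frac1{9\sqrt G}\le\|X\|_*\le2.002\sqrt G+\frac1{9\sqrt G}\le3\sqrt G ,
\]
and squaring proves the theorem.
\end{proof}

\subsection{The Complete Method and Its Guarantees}\label{sec:full}

The complete method computes $\bA\bb,\dots,\bA^N\bb$, runs Algorithm~\ref{alg:select} with one of the three test rules, and returns the iterate given by (\ref{eq:output}). Every tested vector is a linear combination of the stored ones, so no further matrix-vector products are needed.

\begin{theorem}\label{thm:main}
Let $\bA$ be symmetric with eigenvalues satisfying $\kappa^{-1}\le|\lambda|\le1$, and let $\|\bb\|=1$. Let $k\ge1$ and $0<\zeta\le1$, and put $\Lambda=k\log(1+\kappa)+\log(1/\zeta)$. Given these parameters, there are deterministic Krylov methods in the sense of Definition~\ref{def:method} with the following guarantees.
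\begin{enumerate}
\item[(a)] For every kernel of distortion $\Gamma$, $2k$ iterations and $\exp(O_\Gamma(J^{10}))\,\Lambda$ calls give
\[
\|\bb-\bA\bx\|\le81\,\Gamma^6\sqrt{k+1}\ \bigl(\rho_k(\bA)^2+\zeta\bigr).
\]
\item[(b)] For every kernel of tolerance $1/(100J^4)$, $2k$ iterations and $O(k^4\Lambda)$ calls give
\[
\|\bb-\bA\bx\|\le3\sqrt{k+1}\ \bigl(\rho_k(\bA)^2+\zeta\bigr).
\]
\item[(c)] Let $0<\eta\le\frac12$ and let $d\ge1$ be an integer. For every kernel of tolerance $\eta/(200\sqrt{m/d}+20J^2)$, $k$ iterations and $O\bigl(5^dk^2J^2(\Lambda+\log(1/\eta))\bigr)$ calls give
\[
\|\bb-\bA\bx\|\le(1+2\eta)\bigl(\rho_k(\bA,\bb)+\zeta\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:comp} with the constants from Theorems~\ref{thm:test3}, \ref{thm:test2} and \ref{thm:test1}, respectively. For (c), note that $\sqrt{(1+\eta)/(1-\eta)}\le1+2\eta$. We have $\log(1/t)=O(\Lambda)$, and $\vartheta\ge\varepsilon$ when $\Gamma=1/(1-\varepsilon)$. By Theorem~\ref{thm:select}, the number of rounds is $O_\Gamma(k\Lambda)$ in (a), $O(k\Lambda)$ in (b), and $O(k(\Lambda+\log(1/\eta)))$ in (c). Multiplying by the number of tests per round gives the call counts.
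\end{proof}

Taking $\zeta=\tau^2$ in parts (a) and (b) gives the statement about iteration counts.

\begin{corollary}\label{cor:two}
In the setting of Theorem~\ref{thm:main}, suppose that $\rho_k(\bA)\le\tau$ with $\tau>0$. Then $2k$ iterations give $\|\bb-\bA\bx\|\le\tau$, provided $\tau\le1/(162\,\Gamma^6\sqrt{k+1})$ in case (a), or $\tau\le1/(6\sqrt{k+1})$ in case (b).
\end{corollary}

For example, a symmetric system with $k$ distinct eigenvalues can be solved to any accuracy with $2k$ matrix-vector products, using only the exponent kernel of Section~\ref{sec:model}. Because the spectral residual is squared in Theorem~\ref{thm:main}, a linear convergence bound keeps its rate. For positive definite $\bA$, the Chebyshev estimate gives
\[
\rho_k(\bA)^2\le4\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^{N},\qquad N=2k,
\]
which is the usual rate for $N$ iterations of CG. Finally, the choice $d=J$ in part (c) keeps the number of calls polynomial and allows a tolerance of order $\eta\sqrt{(\log k)/k}$.

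\section{Tightness of the Iteration Bounds}\label{sec:tight}

We now show that the factor of two and the threshold in Theorem~\ref{thm:main}(c) cannot be improved. We also show that the instance residual cannot replace the spectral residual in parts (a) and (b). The kernel will answer according to a fixed bilinear form that, with high probability, agrees with a random system on every query made. Arguments of this kind are standard for optimization with erroneous oracles \cite{SV}. The work here is to realize one with a symmetric matrix, and to keep additional iterations from exposing it.

\subsection{Symmetric Systems}

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon\le1$, $0<\tau<1$ and $Q\ge1$. Put $s=\lceil32\varepsilon^{-2}\ln(80Q)\rceil$ and let $k\ge s+2$.
\begin{enumerate}
\item[(a)] Let $N=2k-2s-3$. For every Krylov method with $N$ iterations and $Q$ calls, there are a symmetric positive definite $\bA$, a unit vector $\bb$ and a kernel of tolerance $\varepsilon$ such that $\rho_k(\bA)\le\tau$, while $\|\bb-\bA\bx\|\ge\frac12$ with probability at least $\frac9{10}$.
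\item[(b)] The same holds for every $N\ge1$ if $\rho_k(\bA)$ is replaced by $\rho_k(\bA,\bb)$.
\end{enumerate}
In both cases the eigenvalues lie in $[\kappa^{-1},1]$ for a number $\kappa=\tau^{-2}(k+N)^{O(k+N)}$ that may be given to the method.
\end{theorem}

\begin{proof}
We write $B$ for a number of the form $(k+N)^{C(k+N)}$, where the absolute constant $C$ is large enough for the finitely many estimates below. Let $0<\gamma\le\frac12$ and $K\ge s+1$ be parameters, and put $\delta=K^{-s-3/2}$.

\emph{The systems.} Let $\omega(\lambda)=\prod_{i=0}^s(\lambda-i)$, and let $\xi_1,\dots,\xi_s$ be independent uniform signs. Define
\[
\lambda_0=\gamma^2,\qquad\lambda_i=i+\frac{\gamma\xi_i}{\omega'(i)}\quad(i\in[s]).
\]
Since $|\omega'(i)|\ge1$, we have $|\lambda_i-i|\le\gamma$. Let $\bA$ be diagonal, with one entry for each atom of
\[
\mu=2\,\mathbf 1_{\lambda_0}+\frac1s\sum_{i=1}^s\mathbf 1_{\lambda_i}+\sigma ,
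\]
where $\mathbf 1_\lambda$ is the unit mass at $\lambda$. The components of $\bb$ are the square roots of the masses. The measure $\sigma$ does not depend on the signs and has $N+1$ atoms:
\begin{itemize}
\item in case (a), put $r=k-s-1$ and place mass $1/(2r)$ at $Kj$ and at $K(j+\delta)$ for $j\in[r]$;
\item in case (b), place mass $\delta^2/(N+1)$ at $Kj$ for $j\in[N+1]$.
\end{itemize}
Then $3\le\|\bb\|^2\le4$. At the end we divide $\bb$ by its norm and $\bA$ by $(N+2)K$. Neither factor depends on the signs.

\emph{Exact convergence.} The polynomial $p_*=\prod_{i=0}^s(1-\lambda/\lambda_i)$ vanishes at every $\lambda_i$. On the support of $\sigma$ it is bounded by $\gamma^{-2}(2(N+2)K)^{s+1}$. In case (b) we use $p_*$ itself, and the masses contribute a factor $\delta$. In case (a) we use $p_*\prod_{j=1}^r(1-\lambda/(Kj))$, which has degree $k$. The added product vanishes at $Kj$ and is at most $\delta(r+1)^r$ in magnitude at $K(j+\delta)$. In both cases the benchmark residual is at most
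\begin{equation}\label{eq:exact}
B\gamma^{-2}K^{s+1}\delta=B\gamma^{-2}K^{-1/2}.
\end{equation}

\emph{A form that does not depend on the signs.} Write each $f\in\PP_N$ uniquely as
\[
f=\underline f+a_f\,\omega/\gamma+\overline f ,
\]
where $\underline f\in\PP_s$, $a_f\in\R$, and $\overline f$ contains only powers $\lambda^l$ with $l\ge s+2$. Note that $\underline f(0)=f(0)$. Define the inner product
\[
M(f,g)=2\underline f(0)\underline g(0)+\frac1s\sum_{i=1}^s\underline f(i)\underline g(i)+a_fa_g+\int fg\,d\sigma .
\]

Suppose that $M(f,f)=1$. We interpolate the polynomial $y\mapsto f(Ky)$ at the $N+1$ rescaled atoms of $\sigma$. In case (a) its values there are at most $\sqrt{N+1}$ in magnitude. Each node has one other node at distance $\delta$, and all remaining nodes are at distance at least $\frac12$. In case (b) the values are at most $\sqrt{N+1}/\delta$ and the nodes are integers. In either case, Lagrange's formula bounds the coefficients by $(k+N)^{O(k+N)}/\delta$. The coefficient of $\lambda^l$ in $f$ carries a further factor $K^{-l}$, and $K^{-l}/\delta\le K^{-1/2}$ for $l\ge s+2$. Therefore $|\overline f|\le(k+N)^{O(k+N)}K^{-1/2}$ on $[0,s+1]$.

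Next, $|a_f|\le1$ and $|\underline f(i)|\le\sqrt s$ for $0\le i\le s$. Interpolation bounds the derivative of $\underline f$ on $[0,s+1]$ by $k^{O(k)}$, and $\omega'$ and $\omega''$ obey a bound of the same form there. By Taylor's theorem,
\[
f(\lambda_0)=\underline f(0)+e_0,\qquad f(\lambda_i)=\underline f(i)+a_f\xi_i+e_i\quad(i\in[s]),
\]
where all $|e_i|\le(k+N)^{O(k+N)}(\gamma+K^{-1/2})$. For $M(f,f)=M(g,g)=1$ it follows that
\begin{equation}\label{eq:hidden}
\Bigl|\int fg\,d\mu-M(f,g)-\Xi\Bigr|\le B(\gamma+K^{-1/2}),\qquad
\Xi=\frac1s\sum_{i=1}^s\xi_i\bigl(a_f\underline g(i)+a_g\underline f(i)\bigr).
\end{equation}

We now set $\gamma=\varepsilon/(8B)$ and $K=(B\gamma^{-2}/\tau)^2$. Then (\ref{eq:exact}) equals $\tau$, and the error bound in (\ref{eq:hidden}) is at most $\varepsilon/4$. Since $\varepsilon^{-1}\le k$, the number $\kappa=(N+2)K/\gamma^2$ has the stated size.

We have $a_f^2+s^{-1}\sum_{i=1}^s\underline f(i)^2\le1$, and likewise for $g$. By the triangle and Cauchy--Schwarz inequalities, the coefficients of the signs in $\Xi$ form a vector of norm at most $s^{-1/2}$. Hoeffding's inequality \cite{Ver} gives $\Pr(|\Xi|>\varepsilon/4)\le2\exp(-\varepsilon^2s/32)$. Call a pair $(f,g)$ \emph{good} if
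\begin{equation}\label{eq:good}
\bigl|(f(\bA)\bb)\T g(\bA)\bb-M(f,g)\bigr|\le\frac\varepsilon2\sqrt{M(f,f)M(g,g)} .
\end{equation}
By homogeneity, any fixed pair is good except with probability $2\exp(-\varepsilon^2s/32)$. If $(f,f)$ is good, then $\|f(\bA)\bb\|^2\ge\frac12M(f,f)$. So if $(f,g)$, $(f,f)$ and $(g,g)$ are all good, the answer $M(f,g)$ satisfies (\ref{eq:tol}).

\emph{The kernel.} On input $(f(\bA)\bb,g(\bA)\bb)$ with $f,g\in\PP_N$, the kernel returns $M(f,g)$ whenever this satisfies (\ref{eq:tol}). In all other cases it returns the exact value. It has tolerance $\varepsilon$. It is well defined because $\sigma$ has $N+1$ atoms, so that $f(\bA)\bb$ determines $f$.

Fix the random choices of the method and run it with the answers $M(f,g)$. This determines at most $Q$ queries and an output $h$, none of which depends on the signs. Except with probability
\[
2(3Q+1)\exp(-\varepsilon^2s/32)\le\tfrac1{10},
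\]
the three pairs belonging to each query are good, and so is $(h,h)$. In that event the actual run coincides with this one, and
\[
\|h(\bA)\bb\|^2\ge\tfrac12M(h,h)\ge h(0)^2=1\ge\tfrac14\|\bb\|^2 .
\]
By averaging, there is one choice of signs for which this holds with probability at least $\frac9{10}$ over the random choices of the method.
\end{proof}

The bound on $\kappa$ allows a direct comparison with Theorem~\ref{thm:main}. In case (a) with $\tau=1/k$ and $\zeta=\tau^2$, we have $\Lambda=O(k^2\log k)$. On these systems our methods therefore make polynomially or quasi-polynomially many calls in $k$ alone. Two conclusions follow.

First, for a fixed $\varepsilon\in(0,1)$ and quasi-polynomial $Q$, we have $s=o(k)$. The same is true for polynomial $Q$ when
\[
\sqrt{(\log k)/k}\ \ll\ \varepsilon\ \le\ 1/(100J^4).
\]
In both regimes, under the restriction on $\tau$ in Corollary~\ref{cor:two}, the worst-case number of iterations is $(2-o(1))k$.

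Second, for polynomial $Q$ and $\varepsilon$ a sufficiently large multiple of $\sqrt{(\log k)/k}$, we have $2k-2s-3\ge k$. The tolerance in Theorem~\ref{thm:main}(c) with $d=J$ thus has the optimal order.

\subsection{Nonsymmetric Systems}

Without symmetry, the Gram matrix of the Krylov vectors is arbitrary, and an error of rank one can be spread over all its entries.

\begin{theorem}\label{thm:nonsym}
Let $0<\varepsilon\le1$, $0<\tau<1$ and $Q\ge1$, and suppose that $\varepsilon(k+1)\ge4\ln(60Q)$. For every Krylov method with $k$ iterations and $Q$ calls, there are a nonsingular $\bA$, a unit vector $\bb$ and a kernel of tolerance $\varepsilon$ such that $\rho_k(\bA,\bb)\le\tau$, while $\|\bb-\bA\bx\|\ge\frac12$ with probability at least $\frac9{10}$.
\end{theorem}

\begin{proof}
Let $\bm\xi=(\xi_0,\dots,\xi_k)$ consist of independent uniform signs, and put $\gamma=\tau^2/(2m)$. Choose a basis $\bu_0,\dots,\bu_k$ of $\R^m$ with Gram matrix $\bm I-(1-\gamma)\bm\xi\bm\xi\T/m$. Let $\bb=\bu_0$, $\bA\bu_j=\bu_{j+1}$ for $j<k$, and $\bA\bu_k=\bu_0$. Then $\|\bb\|^2$ lies in $[\frac12,1]$ and does not depend on the signs. The polynomial $p=\xi_0\sum_j\xi_j\lambda^j$ has $p(0)=1$ and $\|p(\bA)\bb\|^2=\gamma m\le\tau^2\|\bb\|^2$.

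Let $M(f,g)=\bm f\T\bm g$, where $\bm f$ and $\bm g$ are the coefficient vectors. By Hoeffding's inequality, a fixed $f$ satisfies $(\bm\xi\T\bm f)^2\le\frac12\varepsilon m\|\bm f\|^2$ except with probability $2\exp(-\varepsilon m/4)$. Any two such polynomials, equal or not, satisfy (\ref{eq:good}). We define the kernel and fix a run as in the previous proof. At most $2Q+1$ polynomials occur in the run, so the exceptional probability is at most $6Q\exp(-\varepsilon m/4)\le\frac1{10}$. Outside the exceptional event, $\|h(\bA)\bb\|^2\ge\frac12M(h,h)\ge\frac12$. Averaging over the signs and normalizing $\bb$ completes the proof.
\end{proof}

\section{Conclusion}

We studied Krylov methods in which the dot product is the only approximate operation. For symmetric systems and polynomially many kernel calls, the exact iteration count can be kept, up to a constant factor and an arbitrarily small additive term in the residual, as long as the tolerance is at most of order $\sqrt{(\log k)/k}$. Well beyond that point the worst-case count, measured against the spectral residual at targets $\tau\le c_\Gamma/\sqrt k$, doubles. With quasi-polynomially many calls it grows no further, even when the kernel reports only the order of magnitude of a norm.

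These results describe what an error bound alone permits. A particular kernel on a particular problem may do better, as the experiments in \cite{qdot} illustrate. Our constants are large, and our methods store the whole Krylov basis and rely on exact vector operations. Three questions remain open: whether polynomially many calls suffice at fixed distortion, whether the factor $\sqrt{k+1}$ in Theorem~\ref{thm:main} can be removed, and whether the cutting plane search can be replaced by an update cheap enough to use at run time.

\end{document}
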